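# Optimal Active Multi-Task Representation Learning for Classification via $L_{2/3}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Active multi-task representation learning (A-MTRL) divides a sampling budget among source tasks to help a few-shot target. Wang, Chen, Jamieson and Du (2023) introduced a family of $L_p$ sampling strategies and showed that the $L_1$ (Lasso) strategy optimizes a risk bound for regression with Gaussian noise. We ask which strategy is right when the tasks are classification problems. For halfspaces with Gaussian inputs, with or without random label flips, the answer is $L_{2/3}$. A small target error $\varepsilon$ takes $\Theta(d\|\nu^{2/3}\|_{2/3}/\varepsilon)$ source samples, where $d$ is the input dimension and $\nu^{2/3}$ is the relevance vector of least $\ell_{2/3}$ quasi-norm. This holds for every configuration of task heads, against all adaptive learners, and without logarithmic factors. More generally, for a class of label models with single-task rate $(d/n)^{1/\gamma}$, the optimal exponent is $p=2\gamma/(2+\gamma)$, and every $p\in(0,1)$ occurs. We also give an algorithm that attains the optimal rate when relevance is unknown, and show that on halfspaces the worst-case loss of the $L_1$ strategy is a factor $\Theta(\sqrt k)$, where $k$ is the representation dimension.

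## 1 Introduction

When a target task has few samples, a learner can first train a representation on related source tasks. Source data also have a cost, so the learner must decide which sources to sample and how often.

Chen, Jamieson and Du (2022) base this decision on a *relevance vector* $\nu$, which writes the target's linear head as a combination of the source heads. Wang et al. (2023) generalize their rule. Their $L_p$ strategy takes the relevance vector $\nu^p$ of least $\ell_p$ norm and samples source $t$ in proportion to $|\nu^p_t|^p$. They show that $p=1$ asymptotically minimizes the known excess risk bound, giving a budget of $\widetilde O(k(d+T)\|\nu^1\|_1^2\varepsilon^{-2})$ for $T$ sources and unit noise.

That analysis assumes Gaussian label noise, while the accompanying experiments are binary classification problems fitted with the squared loss. This suggests a question: **does the optimal $p$ depend on how the labels are generated?**

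Consider halfspaces, where $n_t$ samples locate source $t$ to within $d/n_t$. Adding the source errors gives $\sum_t|\nu_t|d/n_t$, which points to $L_{1/2}$. Lower bounds from rank-one perturbations of the representation point to $L_1$. It is also conceivable that no sparse strategy is optimal, because many lightly sampled sources constrain the representation jointly. We show that a sparse strategy is always optimal up to a constant, and that its exponent is $2/3$.

### 1.1 Our Contributions

We treat label models of order $\gamma\in(0,2)$, defined in Assumption 2.1, and set
$$\frac1p=\frac12+\frac1\gamma. \tag{1}$$
Halfspaces have $\gamma=1$.

- We give an $L_p$ strategy that uses at most $k$ sources. At every budget $N\ge d$, its error is controlled by the value of an $\ell_p$-penalized least squares problem (Section 3.1).
- We prove that no adaptive learner beats this value by more than a constant, for any task heads. This is our main result (Section 3.2).
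- We construct one instance on which passive sampling and all strategies based on an $\ell_r$ norm, $1\le r<\infty$, lose a factor $k^{1-\gamma/2}$ in samples. For $\gamma\ge1$ this is the worst case for $L_1$ (Section 3.3).
- We attain the optimal rate with unknown heads, after a burn-in that does not depend on the target accuracy (Section 3.4).

## 2 Preliminaries

### 2.1 Notation

**Miscellaneous.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\bar\theta=\theta/\|\theta\|$, and $W_S$ for the columns of $W$ indexed by $S$. The Hellinger distance is given by $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. For $p<1$, the function $\|\nu\|_p^p=\sum_t|\nu_t|^p$ is subadditive and $\|\nu\|_1\le\|\nu\|_p$. By (1), a $k$-sparse vector satisfies $\|\nu\|_p\le k^{1/\gamma}\|\nu\|$.

**Constants.** The constants $c,C,d_0$, and those hidden in $\lesssim$, $\asymp$, $O$ and $\Theta$, depend only on $\gamma$ and $A$ in Assumption 2.1.

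### 2.2 Problem Setup

**Tasks.** The sources are indexed by $[T]$ and the target by $0$. Task $t$ has a unit head $w_t\in\mathbb R^k$, and $W=[w_1,\dots,w_T]$ has rank $k$. The unknown representation $B$ lies in
$$\mathcal B=\{B\in\mathbb R^{d\times k}:\tfrac12\le\sigma_{\min}(B)\le\sigma_{\max}(B)\le2\}.$$
Thus $\theta_t=Bw_t$ lies in $\mathcal K=\{\theta:\frac12\le\|\theta\|\le2\}$. Orthonormalizing $B$ applies one invertible map to all heads, so it leaves the solutions of $W\nu=w_0$ unchanged.

**Data Generation.** A sample from task $t$ consists of $x\sim\mathcal N(0,I_d)$ and a label $y$ with known density $f(y\mid u)$, where $u=x^\top\theta_t$. Its law is $P_{\theta_t}$. For discrete labels, integrals over $y$ are sums.

**Goal.** The learner has $m\ge1$ target samples and estimates $\theta_0$. The loss $\rho(\theta,\theta')$ is $\|\bar\theta-\bar\theta'\|$ for classification and $\|\theta-\theta'\|$ for regression. For halfspaces the excess classification error is of order $\rho$, and for regression the excess risk is $\rho^2$. In both cases, on $\mathcal K$, we have $\rho\le4$, $\|\bar\theta-\bar\theta'\|\le2\rho$ and $\operatorname{dist}(\theta,\mathbb R\theta')\le2\rho$.

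**Assumption 2.1** (label model of order $\gamma$). There are $\gamma\in(0,2)$ and $A\ge1$ such that:

(i) On $\mathcal K$, $A^{-1}\rho(\theta,\theta')^\gamma\le H^2(P_\theta,P_{\theta'})\le A\rho(\theta,\theta')^\gamma$.

(ii) For each $h\in(0,1]$ there are functions $0\le f_h\le f$ and $\psi_h\ge0$ with
$$f_h(y\mid u+\eta)\,f_h(y\mid u-\eta)\ge f_h(y\mid u)^2\big(1-\eta^2\psi_h(u,y)\big)\quad\text{for all }u,y,\eta. \tag{2}$$
Moreover, for $u\sim\mathcal N(0,v^2)$ with $v\in[\frac12,2]$,
$$\mathbb E\int(f-f_h)\,dy\le \tfrac12h^\gamma,\qquad \mathbb E\Big[(1+u^2)\int f_h\psi_h\,dy\Big]\le Ah^{\gamma-2}. \tag{3}$$

Part (ii) says that, after a fraction $h^\gamma$ of the samples is set aside, the log-likelihood has curvature of order $h^{\gamma-2}$.

**Lemma 2.2.** Assumption 2.1 holds in the following models.

| Label model | $\gamma$ | $p$ |
|---|---|---|
| (a) $y=\operatorname{sign}(u)$, flipped with a fixed probability $\beta\in[0,\frac12)$ | $1$ | $2/3$ |
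| (b) $y=u+\xi$, with $\xi$ uniform on $(-1,1)$ | $1$ | $2/3$ |
| (c) $y=u+\xi$, with $\xi\sim\operatorname{Gamma}(\gamma,1)$ | any in $(0,2)$ | any in $(0,1)$ |

**Assumption 2.3** (high-dimensional input). $T\le d$, $k\le d/10$ and $d\ge d_0$.

This is a quantitative form of the dimension assumption of Wang et al. (2023). Both assumptions are in force throughout.

### 2.3 Scope of the Algorithms

**Definition 2.4** (Wang et al., 2023). Let $\nu^r$ minimize $\|\nu\|_r$ subject to $W\nu=w_0$. The $L_rN_q$ strategy draws $n_t=\max\{c'|\nu^r_t|^q,\underline N\}$ samples from source $t$, where $\underline N$ is a floor and $c'$ sets the budget. The case $q=r$ is called $L_r$.

Our main lower bound is not restricted to this family. An *adaptive learner* may be randomized and may choose each source after seeing the target data and all earlier source samples.

## 3 Main Results

### 3.1 The $L_p$ Strategy with Known Heads

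We estimate each selected source separately, take the span of the estimates as the representation, and fit the target within that span. We call this procedure *learn-then-probe* and specify it in Appendix C.

**Lemma 3.1.** Let $\underline N=\lceil C d\rceil$ for a suitable $C$. Suppose each source in a nonempty set $S$ has $n_t\ge\underline N$ samples. For every $\nu$ supported on $S$, learn-then-probe satisfies
$$\mathbb E\,\rho(\hat\theta,\theta_0)^2\lesssim\|w_0-W\nu\|^2+\sum_{t\in S}\nu_t^2\Big(\frac d{n_t}\Big)^{2/\gamma}+\Big(\frac{|S|}m\Big)^{2/\gamma}.$$

The source errors add in squares because they can be made independent and centered. If $n_t=N|\nu_t|^p/\|\nu\|_p^p$, then (1) gives
$$\sum_{t:\nu_t\ne0}\nu_t^2(d/n_t)^{2/\gamma}=(d/N)^{2/\gamma}\|\nu\|_p^2. \tag{4}$$
This leads to the program
$$R_p(N)^2=\min_{\nu\in\mathbb R^T}\Big\{\|w_0-W\nu\|^2+(d/N)^{2/\gamma}\|\nu\|_p^2\Big\}. \tag{5}$$
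Multiplying $N$ by a constant changes $R_p(N)$ by at most a constant factor.

**Theorem 3.2.** Let $N\ge d$ and let $\nu$ attain (5). From each source in its support, draw $n_t=\max\{\lceil N|\nu_t|^p/\|\nu\|_p^p\rceil,\underline N\}$ samples. This uses at most $k$ sources and $O(N)$ samples. For every $B\in\mathcal B$, learn-then-probe satisfies
$$\mathbb E\,\rho(\hat\theta,\theta_0)\lesssim R_p(N)+(k/m)^{1/\gamma}.$$

### 3.2 Can Any Learner Do Better?

**Theorem 3.3.** Fix any heads $(W,w_0)$ and any $N\ge d$. For every adaptive learner that knows the heads and draws at most $N$ source samples, there is $B\in\mathcal B$ such that, with probability at least $1-e^{-cd}$,
$$\rho(\hat\theta,\theta_0)\ge c\min\{R_p(N),(d/m)^{1/\gamma}\}.$$

The second term cannot be removed, since the target samples alone give error $O((d/m)^{1/\gamma})$.

Let $\sigma_\star=\max_{|S|=k}\sigma_{\min}(W_S)$. For a basis of maximal volume, every column of $W$ has coefficients in $[-1,1]$. Hence $\sigma_{\min}(W)/\sqrt{kT}\le\sigma_\star\le1$.

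**Corollary 3.4.** If $N\ge dk\sigma_\star^{-\gamma}$, then $R_p(N)\asymp\|\nu^p\|_p(d/N)^{1/\gamma}$. Consequently, let $\varepsilon$ be sufficiently small, depending on $W$, and let $Ck\varepsilon^{-\gamma}\le m\le cd\varepsilon^{-\gamma}$. The least source budget that guarantees $\rho\le\varepsilon$ with probability $0.9$ for all $B\in\mathcal B$ is
$$\Theta\big(d\,\|\nu^p\|_p^\gamma\,\varepsilon^{-\gamma}\big).$$

**Discussion.** The proof of Theorem 3.3 has three parts. First, we attach to any allocation a matrix that describes the remaining uncertainty about $B$. Random sparsification shows that low uncertainty about the target forces the existence of a relevance vector with small $\ell_p$ quasi-norm.

Second, we show that no estimator can overcome this uncertainty. Fisher information is unavailable in these models. We instead perturb $B$ in a data-dependent way that leaves the samples near a singularity exactly unchanged.

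Third, the resulting success probability is exponentially small in $d$. A union bound over rounded allocations then covers adaptive learners.

### 3.3 How Much Does the $L_1$ Strategy Lose?

**Example: Two Nearly Opposite Sources.** Let $k\ge2$ and $w_0=\mathbf 1/\sqrt k$, and let $z$ be a unit vector orthogonal to $w_0$. The $k+2$ source heads are $e_1,\dots,e_k$ and
$$w_\pm=\frac{1}{2\sqrt k}\,w_0\pm\sqrt{1-\frac1{4k}}\;z.$$
The $L_1$ strategy selects the $k$ coordinate sources. The representation $w_0=\sqrt k(w_++w_-)$ has twice the $\ell_1$ norm but uses only two sources.

**Theorem 3.5.**

(a) In this example, $R_p(N)\lesssim\sqrt k(d/N)^{1/\gamma}$. Consider passive sampling, or any $L_rN_q$ strategy with $1\le r<\infty$ and $q>0$, with total budget $N$. For any estimator, there is $B\in\mathcal B$ such that, with probability at least $1-e^{-cd}$,
$$\rho(\hat\theta,\theta_0)\gtrsim\min\{1,(dk/N)^{1/\gamma},(d/m)^{1/\gamma}\}.$$

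(b) Let $\gamma\ge1$ and $N\ge dk$. For any heads, the $L_1$ strategy on the support of a $k$-sparse $\nu^1$ uses $O(N)$ samples and achieves
$$\mathbb E\,\rho(\hat\theta,\theta_0)\lesssim k^{1/\gamma-1/2}\|\nu^p\|_p(d/N)^{1/\gamma}+(k/m)^{1/\gamma}.$$

Thus, for halfspaces and small $\varepsilon$, the worst-case ratio of the $L_1$ budget to the optimal budget is $\Theta(\sqrt k)$.

### 3.4 Lp-A-MTRL Algorithm and Theory

We now remove knowledge of the heads, using the two-phase layout of Wang et al. (2023).

> **Algorithm 1: Lp-A-MTRL**
>
> **Input:** $k$, $N$, $m$ and the label model.
>
> **Phase 1: Exploration**
> 1. Draw $\lceil N/T\rceil$ samples per source and compute unit estimates $\tilde\Theta=[\tilde\theta_1,\dots,\tilde\theta_T]$ as in Appendix C.
> 2. Choose $S$ of size $k$ maximizing $\sigma_{\min}(\tilde\Theta_S)$. Let $P$ project onto the span of $\tilde\Theta_S$.
> 3. Fit the target in this span using $m$ samples, and normalize to obtain $\tilde\theta_0$.
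> 4. Let $\hat\nu$ minimize $\|\nu\|_p$ subject to $P\tilde\Theta\nu=\tilde\theta_0$.
>
> **Phase 2: Sampling**
>
> 5. For $t\in S\cup\operatorname{supp}\hat\nu$, draw $n_t=\lceil N|\hat\nu_t|^p/\|\hat\nu\|_p^p+N/k\rceil$ fresh samples.
> 6. Run learn-then-probe on them with $m$ fresh target samples.

**Theorem 3.6.** Suppose $N\ge CTd\,k^{1+\gamma/2}\sigma_\star^{-2\gamma}$ and $m\ge Ck^2\sigma_\star^{-\gamma}$. Algorithm 1 uses at most $7N$ source samples and $2m$ target samples, and Phase 2 visits at most $2k$ sources. With probability at least $0.9$,
$$\rho(\hat\theta,\theta_0)\lesssim\|\nu^p\|_p(d/N)^{1/\gamma}+(k/m)^{1/\gamma}.$$

**Discussion.** For halfspaces, error $\varepsilon$ therefore costs $O(d\|\nu^{2/3}\|_{2/3}/\varepsilon)$ source samples and $O(k/\varepsilon)$ target samples, plus terms independent of $\varepsilon$. The leading source term matches the lower bound for learners who know the heads. The algorithm needs neither a regularization parameter nor the value of $\sigma_\star$.

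## 4 Conclusion

In the models studied here, the labels determine the optimal sampling exponent through $1/p=1/2+1/\gamma$. The Lasso strategy corresponds formally to the endpoint $\gamma=2$, and halfspaces call for $L_{2/3}$.

Our results concern sample complexity with Gaussian inputs and a known label model. We do not claim polynomial running time, and exact $\ell_p$ minimization is NP-hard for $p<1$ (Ge, Jiang and Ye, 2011). We have not optimized the burn-in. The optimal strategy under input-dependent label flips remains open.

## References

- Aliakbarpour, Bairaktari, Brown, Smith, Srebro, Ullman (2024). Metalearning with very few samples per task. *COLT*.
- Balcan, Blum, Vempala (2015). Efficient representations for lifelong learning and autoencoding. *COLT*.
- Bandeira, Boedihardjo, van Handel (2023). Matrix concentration inequalities and free probability. *Invent. Math.*; arXiv:2108.06312.
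- Birgé (1983). Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete*.
- Cai, Chakraborty, Kpotufe (2026). The geometry of multitask learning: sharp rates for shared subspace estimation. arXiv:2610.40713.
- Chen, Huang, Du, Jamieson, Shi (2023). Active representation learning for general task space with applications in robotics. *NeurIPS*.
- Chen, Jamieson, Du (2022). Active multi-task representation learning. *ICML*.
- Chen, Xu, Ye (2010). Lower bound theory of nonzero entries in solutions of $\ell_2$-$\ell_p$ minimization. *SIAM J. Sci. Comput.*
- Cohen, Peng (2015). $\ell_p$ row sampling by Lewis weights. *STOC*.
- Davidson, Szarek (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*.
- Du, Hu, Kakade, Lee, Lei (2021). Few-shot learning via learning the representation, provably. *ICLR*.
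- Elfving (1952). Optimum allocation in linear regression theory. *Ann. Math. Statist.*
- Ge, Jiang, Ye (2011). A note on the complexity of $L_p$ minimization. *Math. Program.*
- Ibragimov, Has'minskii (1981). *Statistical Estimation: Asymptotic Theory*.
- Le Cam (1986). *Asymptotic Methods in Statistical Decision Theory*.
- Lewis (1978). Finite dimensional subspaces of $L_p$. *Studia Math.*
- Lin, Martin, Yang (2019). On optimal designs for non-regular models. *Ann. Statist.*
- Sagnol, Pauwels (2019). An unexpected connection between Bayes $A$-optimal designs and the group Lasso. *Statist. Papers*.
- Šidák (1967). Rectangular confidence regions for the means of multivariate normal distributions. *JASA*.
- Tripuraneni, Jin, Jordan (2021). Provable meta-learning of linear representations. *ICML*.
- Tropp (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*
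- Wang, Chen, Jamieson, Du (2023). Improved active multi-task representation learning via Lasso. *ICML*.

## A Related Work

**Passive MTRL.** Du et al. (2021) and Tripuraneni et al. (2021) analyze shared linear representations for regression. Cai, Chakraborty and Kpotufe (2026) obtain sharp subspace rates, including for binary responses. They use equal sample sizes, and their rates decay as $n^{-1/2}$. Balcan et al. (2015) and Aliakbarpour et al. (2024) study halfspaces over a shared representation, with tasks that the learner does not select.

**Active MTRL.** The closest work is Wang et al. (2023), from which we take the strategy family. Their cost-sensitive extension mentions $L_p$ problems with $p<1$, arising from concave sampling prices. In our setting all samples have the same price. Chen et al. (2023) treat continuous task spaces, again with Gaussian noise.

**Optimal design.** The link between $\ell_1$ minimization and regular regression goes back to Elfving (1952). At $\gamma=2$, program (5) becomes the squared-Lasso form of Bayes optimal design due to Sagnol and Pauwels (2019). Rates of order $n^{-1/\gamma}$ for singular densities are classical (Ibragimov and Has'minskii, 1981). Lin, Martin and Yang (2019) propose designs for such models by optimizing a Hellinger-information lower bound. We are not aware of an earlier $\ell_p$ characterization with matching upper and lower bounds.

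**Borrowed techniques.** Equation (6) is a regularized version of the Lewis weights (Lewis, 1978; Cohen and Peng, 2015). Lemma D.1 iterates Maurey's empirical method. The coefficient bound in the proof of Theorem 3.2 adapts the second-order argument of Chen, Xu and Ye (2010). Lemma C.1 is the standard Le Cam–Birgé construction.

## B Technical Tools and Proof of Lemma 2.2

**Fact B.1** (Birgé, 1983; Le Cam, 1986). For laws $P_1,P_2$ there is a test on $n$ i.i.d. samples with the following property. If the sampling law is within Hellinger distance $H(P_1,P_2)/4$ of $P_i$, the test selects $i$ with probability at least $1-\exp(-nH^2(P_1,P_2)/8)$.

**Fact B.2** (Šidák, 1967). For a centered Gaussian vector $(\eta_i)$, we have $\Pr(\bigcap_i\{|\eta_i|\le c_i\})\ge\prod_i\Pr(|\eta_i|\le c_i)$. Integrating over level sets gives $\mathbb E\prod_i\phi_i(|\eta_i|)\ge\prod_i\mathbb E\phi_i(|\eta_i|)$ for nonnegative nonincreasing $\phi_i$.

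**Fact B.3** (Tropp, 2012). For independent $k\times k$ matrices $0\preceq X_i\preceq I$,
$$\Pr\Big(\big\|\textstyle\sum_iX_i\big\|\ge x\Big)\le k\exp\Big((e-1)\big\|\sum_i\mathbb EX_i\big\|-x\Big).$$

**Fact B.4** (Bandeira et al., 2023, Theorem 2.1). Let $X=A_0+\sum_\alpha g_\alpha A_\alpha$, with self-adjoint $D\times D$ coefficients and independent standard Gaussians $g_\alpha$. Let $X_{\rm free}=A_0\otimes1+\sum_\alpha A_\alpha\otimes s_\alpha$, where $(s_\alpha)$ is a free semicircular family. Put $\sigma^2=\|\sum_\alpha A_\alpha^2\|$, and let $v^2$ be the norm of the covariance matrix of the entries of $X$. With probability at least $1-e^{-x^2}$, every eigenvalue of $X$ is within $C(\sqrt{v\sigma}(\log D)^{3/4}+vx)$ of the spectrum of $X_{\rm free}$.

**Proof of Lemma 2.2.**

*Part (i).* In model (a), $H^2=\frac2\pi(\sqrt{1-\beta}-\sqrt\beta)^2\angle(\theta,\theta')$.

In (b) and (c), let $\varphi$ be the noise density and put $G(\Delta)=\int(\sqrt{\varphi(s)}-\sqrt{\varphi(s-\Delta)})^2ds$ for $\Delta\ge0$. Then $H^2=\mathbb E\,G(|x^\top(\theta-\theta')|)$, so it suffices to show $G(\Delta)\asymp\min\{1,\Delta^\gamma\}$. In (b), $G(\Delta)=\min\{\Delta,2\}$. In (c),
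$$\int_0^\Delta\varphi\le G(\Delta)\le2\int_0^{2\Delta}\varphi+\Delta^2\int_\Delta^\infty\big((\sqrt\varphi)'\big)^2.$$
Since $\gamma<2$, both sides are of order $\Delta^\gamma$ for $\Delta\le1$. For larger $\Delta$, use the left side and $G\le2$.

*Part (ii).* Let $\chi(s)=s_+^2/(s^2+h^2)$. If $|\eta|<s$ and $z=\eta^2/s^2$, then
$$\frac{\chi(s+\eta)\chi(s-\eta)}{\chi(s)^2}\ge\Big(\frac{1-z}{1+z}\Big)^2\ge(1-z)^4.$$
Make the following choices, with $\psi_h=0$ wherever $f_h=0$.

- In (a), take $s=|u|$, $f_h=f\chi(s)$ and $\psi_h=4/s^2$.
- In (b), take $s_\pm=1\pm(y-u)$, $f_h=f\chi(s_+)\chi(s_-)$ and $\psi_h=4/s_+^2+4/s_-^2$.
- In (c), take $s=y-u$, $f_h=f\chi(s)$ and $\psi_h=5/s^2$. Here $f$ contributes an additional factor $(1-z)^{\gamma-1}\ge1-z$ to the ratio.

These choices give (2) when $|\eta|$ is smaller than every relevant $s$. Otherwise the right side of (2) is nonpositive.

Next, $1-\chi(s)=h^2/(s^2+h^2)$ and $\chi(s)/s^2=1/(s^2+h^2)$ for $s>0$. Each $s$ has density $O(s^{\gamma-1})$, also after weighting by $1+u^2$. Since $\int_0^\infty s^{\gamma-1}(s^2+h^2)^{-1}ds=C_\gamma h^{\gamma-2}$, the two quantities in (3) are $O(h^\gamma)$ and $O(h^{\gamma-2})$. Replacing $h$ by a small constant multiple of $h$ gives (3). ∎

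## C Proof of Theorem 3.2

**Lemma C.1.** Let $L$ be a subspace of dimension $r\ge1$. There is an estimator $\hat\theta\in L\cap\mathcal K$, based on $n$ samples from $P_\theta$, such that for all $\theta\in\mathcal K$ and $x\ge0$,
$$\Pr\Big(\rho(\hat\theta,\theta)>C\big[\operatorname{dist}(\theta,L)+((r+x)/n)^{1/\gamma}\big]\Big)\le e^{-x}.$$

*Proof.* Put $\eta=(r/n)^{1/\gamma}$ and take a maximal $\eta$-separated subset of $L\cap\mathcal K$ for $\rho$. A ball of radius $s\ge\eta$ about a net point contains at most $(3s/\eta)^r$ net points. The closest vector in $L$ of the same length as $\theta$ is within $\rho$-distance $\pi\operatorname{dist}(\theta,L)$ of $\theta$. So some net point $\theta^\circ$ has $\rho(\theta,\theta^\circ)\le\pi\operatorname{dist}(\theta,L)+\eta$.

Apply Fact B.1 to every pair of net points. Let $D(\theta')$ be the largest distance from $\theta'$ to a point that beats it, or zero if there is none. Let $\hat\theta$ minimize $D$. The test between $\hat\theta$ and $\theta^\circ$ shows that $\rho(\hat\theta,\theta^\circ)\le D(\theta^\circ)$.

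Put $s=C_1[\operatorname{dist}(\theta,L)+((r+x)/n)^{1/\gamma}]$ with $C_1$ large. By Assumption 2.1(i), Fact B.1 applies to $\theta^\circ$ against every net point farther than $s$ from it. Hence
$$\Pr(D(\theta^\circ)>s)\le\sum_{j\ge0}\Big(\frac{6\cdot2^js}{\eta}\Big)^re^{-n(2^js)^\gamma/(8A)}\le\sum_{j\ge0}e^{-2^{j\gamma}C_1^\gamma(r+x)/(16A)}\le e^{-x}.$$
The triangle inequality finishes the proof. ∎

**Learn-then-probe.** For each $t\in S$, multiply the inputs by an independent Haar orthogonal matrix and apply Lemma C.1 with $L=\mathbb R^d$. Undo the rotation and normalize to obtain $\tilde\theta_t$. Then apply Lemma C.1 to the target data with $L=\operatorname{span}\{\tilde\theta_t:t\in S\}$.

**Proof of Lemma 3.1.** Integrating the tail in Lemma C.1 gives $v_t:=\mathbb E\|\tilde\theta_t-\bar\theta_t\|^2\lesssim(d/n_t)^{2/\gamma}$. The law of $\tilde\theta_t$ is invariant under orthogonal maps that fix $\theta_t$. Therefore $\mathbb E\tilde\theta_t=\kappa_t\bar\theta_t$, where $\kappa_t=1-v_t/2\ge\frac12$ by the choice of $\underline N$.

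The vector $\sum_t\nu_t\|\theta_t\|\tilde\theta_t/\kappa_t$ lies in $L$, has mean $BW\nu$, and has independent summands. Thus
$$\mathbb E\operatorname{dist}(\theta_0,L)^2\le4\|w_0-W\nu\|^2+16\sum_t\nu_t^2v_t.$$
Now apply Lemma C.1 to the target, conditionally on $L$. ∎

**Proof of Theorem 3.2.** If $\nu=0$, then $R_p(N)=1$ and any output in $\mathcal K$ suffices. Assume $\nu\ne0$.

*Sparsity.* Suppose the columns on the support of $\nu$ are linearly dependent. Then we can move $\nu$ along a line without changing $W\nu$ or, locally, the support. The function $\|\nu\|_p^p$ is strictly concave along this segment, which contradicts minimality. So $\nu$ is $k$-sparse.

*Budget.* Put $\lambda=(d/N)^{1/\gamma}$. Fix $t$ in the support and let $\omega=|\nu_t|^p/\|\nu\|_p^p$. The second derivative of the objective (5) in $\nu_t$ is
$$2+2\lambda^2\omega^{-2/\gamma}\big[(2-p)\omega-(1-p)\big],$$
and it must be nonnegative. If $\omega\le(1-p)/4$, this forces $\omega^{2/\gamma}\ge\lambda^2(1-p)/2$. Since $N\ge d$, in either case $N\omega\ge(1-p)d/4$. The floor $\underline N$ and the rounding therefore increase each $n_t$ by at most a constant factor.

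The error bound follows from Lemma 3.1 and (4). ∎

## D Proof of Theorem 3.3

### D.1 Preparations

Fix a deterministic allocation $n_1,\dots,n_T$, and put $n_0=m$. Let $K=160A$ and $\alpha_t=Kn_t/d$. On positive definite $k\times k$ matrices, consider
$$M\mapsto\log\det M-\operatorname{tr}M-\frac2\gamma\sum_{t=0}^T\alpha_t(w_t^\top Mw_t)^{\gamma/2}.$$
This function tends to $-\infty$ at the boundary and at infinity, so it has a maximizer. The first-order condition is
$$M^{-1}=I+\sum_{t=0}^T\alpha_t\delta_t^{\gamma-2}w_tw_t^\top,\qquad\delta_t=(w_t^\top Mw_t)^{1/2}. \tag{6}$$
Define unit vectors $a_t=M^{1/2}w_t/\delta_t$ and weights $\tau_t=\alpha_t\delta_t^\gamma$. Then
$$M+\sum_{t=0}^T\tau_ta_ta_t^\top=I. \tag{7}$$
In particular, $M\preceq I$, $\delta_t\le1$ and $\tau_t\le1$.

**Lemma D.1.** If $\sum_{t\ge1}n_t\le N$, then $\delta_0\gtrsim\min\{R_p(N),(d/m)^{1/\gamma}\}$.

*Proof.* If $\tau_0>\frac12$, then $\delta_0^\gamma>d/(2Km)$. Assume $\tau_0\le\frac12$, put $\lambda=(d/N)^{1/\gamma}$, and define
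$$\Phi(z)=\min\{\|r\|^p+\lambda^p\|\nu\|_p^p:\ M^{1/2}(r+W\nu)=z\}.$$
This function is subadditive and homogeneous of degree $p$. Taking $\nu=0$ shows that $\Phi^*=\sup_{\|z\|=1}\Phi(z)$ is finite.

Fix a unit vector $z$. For $t\ge1$ with $\tau_t>0$, let $\xi_t$ be independent Bernoulli variables with means $\pi_t=\min\{1,4\tau_t\}$. Set
$$r=M^{1/2}z,\qquad\nu_t=\frac{\xi_t}{\pi_t}\cdot\frac{\tau_t\langle a_t,z\rangle}{\delta_t},\qquad z'=z-M^{1/2}(r+W\nu),$$
with $\nu_t=0$ when $\tau_t=0$. By (7), $\mathbb Ez'=\tau_0\langle a_0,z\rangle a_0$, and therefore
$$\mathbb E\|z'\|^2\le\tau_0^2+\sum_{t\ge1:\,0<\pi_t<1}\frac{\tau_t^2}{\pi_t}\langle a_t,z\rangle^2\le\frac14+\frac14.$$

We have $\tau_t\le\pi_t\le4\tau_t$. Also, (1) gives $2p/(2-p)=\gamma$ and $1-p/2=p/\gamma$. Hölder's inequality then yields
$$\mathbb E\|\nu\|_p^p\le4\sum_{t\ge1}\tau_t\frac{|\langle a_t,z\rangle|^p}{\delta_t^p}\le4\Big(\sum_{t\ge1}\tau_t\langle a_t,z\rangle^2\Big)^{p/2}\Big(\sum_{t\ge1}\frac{\tau_t}{\delta_t^\gamma}\Big)^{p/\gamma}\le4K^{p/\gamma}\lambda^{-p}.$$

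Take expectations in $\Phi(z)\le\|r\|^p+\lambda^p\|\nu\|_p^p+\Phi^*\|z'\|^p$, and then the supremum over $z$. We obtain
$$\Phi^*\le1+4K^{p/\gamma}+2^{-p/2}\Phi^*,$$
so $\Phi^*\lesssim1$. Finally, $R_p(N)^p\le\Phi(M^{1/2}w_0)\le\Phi^*\delta_0^p$. ∎

**Lemma D.2.** Let $b_1,\dots,b_n\in\mathbb R^k$ be unit vectors with $\sum_ib_ib_i^\top\preceq\frac d{80}I$. Let $z_1,\dots,z_n$ be independent standard Gaussian vectors in $\mathbb R^{d-k}$. With probability at least $1-e^{-cd}$, the matrix $Z$ with columns $z_i\otimes b_i$ satisfies $Z^\top Z\succeq\frac d4I$.

*Proof.* Write $Z=\sum_{i,j}g_{ij}A_{ij}$, where $A_{ij}=(e_j\otimes b_i)e_i^\top$. These coefficients are orthonormal in the Frobenius inner product, and
$$\sum A_{ij}^\top A_{ij}=(d-k)I,\qquad\sum A_{ij}A_{ij}^\top\preceq\tfrac d{80}I.$$

Realize the semicircular variables as $s_\alpha=\ell_\alpha+\ell_\alpha^*$, where the creation operators satisfy $\ell_\alpha^*\ell_{\alpha'}=\mathbf 1\{\alpha=\alpha'\}$. Then $\sum A_\alpha\otimes\ell_\alpha$ is $\sqrt{d-k}$ times an isometry, and $\|\sum A_\alpha\otimes\ell_\alpha^*\|\le\sqrt{d/80}$. So $Z_{\rm free}$ is bounded below by $(\sqrt{0.9}-\sqrt{1/80})\sqrt d>0.83\sqrt d$.

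Append the rows of $0.2\sqrt d\,I$ to $Z$, call the result $Y$, and let $X=\left(\begin{smallmatrix}0&Y\\Y^\top&0\end{smallmatrix}\right)$. Every nonzero spectral value of $X_{\rm free}$ has modulus at least $0.83\sqrt d$. In Fact B.4 we have $\sigma^2\le d$ and $v^2=2$. Taking traces gives $n\le kd/80$, so $D\le3d^2$.

Take $x$ to be a small multiple of $\sqrt d$. For $d\ge d_0$, the error in Fact B.4 is at most $0.1\sqrt d$. All singular values of $Y$ are at least $0.2\sqrt d$, so on that event they are all at least $0.73\sqrt d$. Thus $Z^\top Z\succeq(0.73^2-0.2^2)d\,I\succeq\frac d4I$. ∎

### D.2 Lower Bound for a Fixed Allocation

**Lemma D.3.** Let $B$ have independent $\mathcal N(0,1/d)$ entries, and put $\epsilon=e^{-6}\delta_0/10$. There is an absolute constant $c_1>0$ such that every estimator based on the fixed allocation satisfies
$$\Pr\big(B\in\mathcal B,\ \rho(\hat\theta,\theta_0)\le\epsilon\big)\le e^{-c_1d}.$$

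*Proof.* We may condition on the estimator's internal randomness. Let $t(i)$ be the task of sample $i$, and let $u_i=x_i^\top Bw_{t(i)}$.

**Step 1: Flag samples and perturb $B$.** Independently flag sample $i$ with probability $1-f_h(y_i\mid u_i)/f(y_i\mid u_i)$, where $h=\delta_{t(i)}$. Let $F$ be the flagged set, and let $\mathcal D$ consist of the data and $F$. In the joint density $J(B,\mathcal D)$, an unflagged label contributes a factor $f_h$, and a flagged label contributes $f-f_h$.

Let $\Pi$ be the Frobenius-orthogonal projection onto
$$\{U\in\mathbb R^{d\times k}:x_i^\top Ua_{t(i)}=0\text{ for all }i\in F\}.$$
It depends only on $\mathcal D$. For an independent $g\sim\mathcal N(0,I_d/d)$, set
$$U=\Pi(ga_0^\top),\qquad V=UM^{1/2}.$$
Then $Vw_t=\delta_tUa_t$. Replacing $B$ by $B\pm V$ therefore leaves every flagged factor unchanged. By (7),
$$\mathbb E_g\|V\|_F^2+\sum_{t=0}^T\tau_t\,\mathbb E_g\|Ua_t\|^2=\mathbb E_g\|U\|_F^2\le1. \tag{8}$$

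**Step 2: The perturbation moves the target.** Define a $d\times d$ matrix $\Sigma$ by $\Sigma v=\Pi(va_0^\top)a_0$. It is symmetric, $0\preceq\Sigma\preceq I$, and $Vw_0=\delta_0\Sigma g$. Let $\mathcal G$ be the event $\operatorname{tr}(I-\Sigma)\le d/5$, which depends only on $\mathcal D$. We claim that
$$\Pr(\mathcal G^c\mid B)\le e^{-cd}\quad\text{for every }B\in\mathcal B. \tag{9}$$

By (3) and (7), the mean of $\sum_{i\in F}a_{t(i)}a_{t(i)}^\top$ is at most $\frac d{2K}I\preceq\frac d{320}I$. By Fact B.3, this sum is at most $\frac d{80}I$, except with probability $ke^{-d/160}$. On that event $|F|\le kd/80$.

Let $x_i^\perp$ be the component of $x_i$ orthogonal to the columns of $B$. Given $B$, these components are independent standard Gaussians in dimension $d-k$, and they are independent of $F$. Apply Lemma D.2 and a chi-square tail bound. Except with probability $e^{-cd}$, the following both hold:

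- The Gram matrix of $\{x_i^\perp a_{t(i)}^\top\}_{i\in F}$ is at least $\frac d4I$.
- $\|x_i^\perp\|^2\le2d$ for all $i\in F$.

The Gram matrix of $\{x_ia_{t(i)}^\top\}_{i\in F}$ dominates the one above, and these matrices span the kernel of $\Pi$. Hence, for every $v$,
$$v^\top(I-\Sigma)v=\|(I-\Pi)(va_0^\top)\|_F^2\le\frac4d\sum_{i\in F}\langle x_i,v\rangle^2\langle a_{t(i)},a_0\rangle^2.$$
Sum over an orthonormal basis of $\operatorname{col}(B)^\perp$, and bound the other $k$ diagonal entries by one. This gives $\operatorname{tr}(I-\Sigma)\le k+\frac4d\cdot2d\cdot\frac d{80}\le d/5$, which proves (9).

**Step 3: The perturbation costs little likelihood.** Define
$$\Lambda=\mathbb E_g\,J(B+V,\mathcal D)/J(B,\mathcal D).$$
For $i\notin F$, put $\eta_i=x_i^\top Vw_{t(i)}$, $s_i^2=\mathbb E_g\eta_i^2$ and $\psi_i=\psi_{\delta_{t(i)}}(u_i,y_i)$. Average over $\pm V$ and use the arithmetic–geometric mean inequality and (2):
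$$\Lambda\ge\mathbb E_g\Big[e^{-d\|V\|_F^2/2}\prod_{i\notin F}(1-\psi_i\eta_i^2)_+\Big].$$

For a standard Gaussian $\zeta$ and $z\ge0$, we have $\mathbb E(1-z\zeta^2)_+\ge(1+9z)^{-1}$. Indeed, the expectation is at least $1-z$, which suffices for $z\le\frac12$. For $z>\frac12$ it is at least $\frac12\Pr(|\zeta|\le(2z)^{-1/2})\ge0.12/z$.

Apply Fact B.2 to the entries of $V$ together with the $\eta_i$. Jensen's inequality and (8) handle the exponential factors, giving
$$\Lambda^{-1}\le e^{d/2}\prod_{i\notin F}(1+9\psi_is_i^2). \tag{10}$$

Now condition on $B\in\mathcal B$, on $F$, and on the flagged inputs. This fixes $\Pi$. The unflagged samples remain independent, each conditioned on an event of probability at least $\frac12$. For such a sample from task $t$,
$$s_i^2=\delta_t^2\,x_i^\top\,\mathbb E_g[Ua_ta_t^\top U^\top]\,x_i.$$
Its label and flag depend on $x_i$ only through $u_i$, and $\mathbb E[x_ix_i^\top\mid u_i]\preceq4(1+u_i^2)I$. By (3), the conditional mean of $\psi_is_i^2$ is therefore at most $8A\delta_t^\gamma\,\mathbb E_g\|Ua_t\|^2$.

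Since $n_t\delta_t^\gamma=d\tau_t/K$, these means sum to at most $8Ad/K$ by (8). Independence and (10) give $\mathbb E[\Lambda^{-1}\mid B]\le e^{d/2+72Ad/K}\le e^d$. Thus
$$\Pr(\Lambda<e^{-2d}\mid B)\le e^{-d}\quad\text{for every }B\in\mathcal B. \tag{11}$$

**Step 4: Change variables.** Let $\mathcal S$ be the event $\operatorname{dist}(Bw_0,\mathbb R\hat\theta)\le2\epsilon$. It contains the event in the lemma. Given $\mathcal D$ and $g$, the shift $V$ does not depend on $B$. Substituting $B'=B+V$ gives
$$\mathbb E[\Lambda\mathbf 1_{\mathcal S}\mathbf 1_{\mathcal G}]\le\iint J(B',\mathcal D)\,\mathbf 1_{\mathcal G}\,\Pr\nolimits_g\big(\operatorname{dist}(B'w_0-\delta_0\Sigma g,\mathbb R\hat\theta)\le2\epsilon\big)\,dB'\,d\mathcal D.$$

On $\mathcal G$, at least $3d/5$ eigenvalues of $\Sigma$ are at least $\frac12$. Intersect the span of their eigenvectors with $\hat\theta^\perp$. This gives a subspace of dimension $r\ge d/2$, on which the projection of $\delta_0\Sigma g$ has covariance at least $\frac{\delta_0^2}{4d}I$. Multiplying its maximal density by the volume of a ball bounds the inner probability by
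$$\Big(\frac{2d}{\pi\delta_0^2}\Big)^{r/2}\Big(\frac{2\pi e}r\Big)^{r/2}(2\epsilon)^r\le\Big(\frac{10\epsilon}{\delta_0}\Big)^r\le e^{-3d}.$$
Together with (9) and (11), this yields
$$\Pr(B\in\mathcal B,\ \mathcal S)\le e^{-cd}+e^{-d}+e^{2d}e^{-3d}\le e^{-c_1d}.\qquad∎$$

### D.3 Main Proof

Draw $B$ from the prior of Lemma D.3. Its singular values lie within $\sqrt{k/d}+x$ of $1$ with probability at least $1-2e^{-dx^2/2}$ (Davidson and Szarek, 2001). Hence $\Pr(B\in\mathcal B)\ge\frac12$. Generate an infinite i.i.d. sequence of samples for each source, and let the learner read each sequence in order.

Put $\ell=\lfloor c_2d\rfloor$ and $Q=\lceil N/\ell\rceil$, where $c_2$ is a small constant. Consider all allocations
$$n_t=(j_t+1)Q,\qquad j_t\in\mathbb Z_{\ge0},\qquad\sum_{t=1}^Tj_t\le\ell.$$
On every run, the learner's sample counts are dominated by one of them. Since $T\le d$, each has total at most $2dQ\le CN$. Their number is
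$$\binom{T+\ell}{\ell}\le(2e/c_2)^{c_2d}\le e^{c_1d/2}.$$

For each such allocation, define an estimator that simulates the learner and returns a fixed vector if the samples run out. The learner's output always equals the output of at least one of these estimators. Lemmas D.1 and D.3 and a union bound give
$$\Pr\big(B\in\mathcal B,\ \rho(\hat\theta,\theta_0)\le c\min\{R_p(CN),(d/m)^{1/\gamma}\}\big)\le e^{-c_1d/2}.$$
So some $B\in\mathcal B$ has conditional probability at most $2e^{-c_1d/2}$. Since $R_p(CN)\ge C^{-1/\gamma}R_p(N)$, Theorem 3.3 follows. ∎

**Proof of Corollary 3.4.** Put $\lambda=(d/N)^{1/\gamma}$. Taking $\nu=\nu^p$ in (5) gives $R_p(N)\le\lambda\|\nu^p\|_p$.

Conversely, let $\nu$ attain (5). Write $w_0-W\nu=We$, with $e$ supported on a basis attaining $\sigma_\star$. The condition on $N$ gives
$$\lambda\|e\|_p\le\lambda k^{1/\gamma}\|w_0-W\nu\|/\sigma_\star\le R_p(N).$$
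Therefore $\lambda\|\nu^p\|_p\le\lambda\|\nu+e\|_p\le2^{1/p}R_p(N)$. The budget claim follows from Theorems 3.2 and 3.3 and Markov's inequality. ∎

## E Proof of Theorem 3.5

**Part (a).** The two-source representation has $\ell_p$ quasi-norm $2^{1/p}\sqrt k$, which gives the bound on $R_p(N)$.

Taking the inner product of $W\nu=w_0$ with $\mathbf 1$ gives
$$\sum_{i\le k}\nu_i+\tfrac12(\nu_++\nu_-)=\sqrt k.$$
The feasible vector with $\nu_i=1/\sqrt k$ and $\nu_\pm=0$ has $\ell_1$ norm $\sqrt k$. The identity shows that it is the unique $\ell_1$ minimizer.

For $r>1$, Hölder's inequality shows that the least $\ell_r$ norm under this identity is attained only by a multiple of $(1,\dots,1,2^{-1/(r-1)},2^{-1/(r-1)})$. This multiple is feasible, so it equals $\nu^r$.

In all cases, including passive sampling, the $k$ coordinate sources receive equal and maximal counts. Hence $n_t\le N/k$ for every source.

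Let $\mu$ be the smallest eigenvalue of $M$ in (6). Since $\delta_t^2\ge\mu$ and $\|WW^\top\|\le3$,
$$\mu^{-1}\le1+\mu^{\gamma/2-1}K(3N/k+m)/d.$$
Thus either $\mu\ge\frac12$ or $\mu^{\gamma/2}\ge d/(2K(3N/k+m))$. As $\delta_0\ge\sqrt\mu$, Lemma D.3 and $\Pr(B\in\mathcal B)\ge\frac12$ prove the claim.

**Part (b).** A basic solution of the linear program gives a $k$-sparse $\nu^1$. On its support, take $n_t=\max\{\lceil N|\nu^1_t|/\|\nu^1\|_1\rceil,\underline N\}$. The total is $O(N)$. Since $0\le2-2/\gamma<1$, concavity gives
$$\sum_{t:\nu^1_t\ne0}(\nu_t^1)^2(d/n_t)^{2/\gamma}\le(d/N)^{2/\gamma}k^{2/\gamma-1}\|\nu^1\|_1^2.$$
Finally, use $\|\nu^1\|_1\le\|\nu^p\|_1\le\|\nu^p\|_p$ and Lemma 3.1. ∎

## F Proof of Theorem 3.6

The concavity argument in Appendix C shows that $\hat\nu$ is $k$-sparse. The number of source samples is therefore at most $(N+T)+(3N+2k)\le7N$.

**Step 1: Accuracy of Phase 1.** Let $\bar\Theta=[\bar\theta_1,\dots,\bar\theta_T]$. For a small constant $c_3$, put
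$$\zeta=\sigma_\star k^{-1/\gamma},\qquad\zeta_1=c_3\zeta\sigma_\star/\sqrt k.$$
Apply Lemma C.1 with $x=\log(100T)\lesssim d$. By the condition on $N$, with probability at least $0.99$ every source satisfies $\|\tilde\theta_t-\bar\theta_t\|\le\zeta_1$.

Some $k$ columns of $\bar\Theta$ have smallest singular value at least $\sigma_\star/4$. By the choice of $S$, both $\sigma_{\min}(\tilde\Theta_S)$ and $\sigma_{\min}(\bar\Theta_S)$ are at least
$$\sigma_\star/4-2\sqrt k\zeta_1\ge\sigma_\star/8.$$
Every unit vector in $\operatorname{col}(B)$ is consequently within $8\sqrt k\zeta_1/\sigma_\star=8c_3\zeta$ of the range of $P$. Apply Lemma C.1 to the target and use the condition on $m$. With overall probability at least $0.98$,
$$\|P\tilde\theta_t-\bar\theta_t\|\le\zeta\quad(t\in[T]),\qquad\|\tilde\theta_0-\bar\theta_0\|\le\zeta.$$
Condition on a Phase 1 outcome for which these bounds hold.

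**Step 2: Compare the two linear systems.** Suppose $\nu$ solves one of
$$\bar\Theta\nu=\bar\theta_0,\qquad P\tilde\Theta\nu=\tilde\theta_0.$$
Then $\|\nu\|_1\ge1$, and its residual in the other system has norm at most $\zeta(1+\|\nu\|_1)\le2\zeta\|\nu\|_p$. In either system, the columns in $S$ span all the columns and the right side. So $\nu+e$ solves the other system for some $e$ supported on $S$ with
$$\|e\|\le16k^{-1/\gamma}\|\nu\|_p,\qquad\|e\|_p\le16\|\nu\|_p. \tag{12}$$

Solutions of $\bar\Theta\nu=\bar\theta_0$ and of $W\nu=w_0$ correspond through coordinatewise factors in $[\frac14,4]$. Applying (12) to the rescaled $\nu^p$ gives $\|\hat\nu\|_p\lesssim\|\nu^p\|_p$. Applying it to $\hat\nu$ gives an exact representation $\bar\theta_0=\bar\Theta(\hat\nu+e)$, supported on the Phase 2 sources.

**Step 3: Error of Phase 2.** Each Phase 2 source has $n_t\ge N/k\ge\underline N$. By (4) and (12),
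$$\sum_t(\hat\nu_t+e_t)^2\Big(\frac d{n_t}\Big)^{2/\gamma}\le2\Big(\frac dN\Big)^{2/\gamma}\big(\|\hat\nu\|_p^2+k^{2/\gamma}\|e\|^2\big)\lesssim\Big(\frac dN\Big)^{2/\gamma}\|\nu^p\|_p^2,$$
where the sum runs over those sources. The Phase 2 samples are fresh, so Lemma 3.1 applies to the rescaled vector $\hat\nu+e$. Markov's inequality, with failure probability $0.08$, completes the proof. ∎
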